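# Multivariable Extremum Seeking Can Climb from the Global Minimum to the Global Maximum Below the Morse–Sard Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free extremum seeking is known to be semiglobally practically asymptotically stable when its model-based limit is globally asymptotically stable. For the gradient-based scheme, one continuous derivative of the cost suffices. We ask what remains without the global attractivity hypothesis, for the classical sinusoidal scheme with $n\ge2$ inputs and distinct dither rates. If the cost is $\mathcal C^{n-1,1}$, every strict local minimizer is practically stable. This smoothness is sharp. For every such dither and every $q<n$, we construct a $\mathcal C^q$ cost on which the minimizing scheme travels from near the unique global minimizer to near the unique global maximizer and stays there. This happens for every sufficiently small dither amplitude, at all sufficiently high dither rates, from an open set of initial conditions that depends on the amplitude. For $n\ge5$, $q<n-2$, and rationally independent rates, we construct a $\mathcal C^q$ cost on which the scheme is semiglobally practically asymptotically stable, with an amplitude-dependent settling time, to a point that is not even a local minimizer.

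## 1. Introduction

Extremum seeking control (ESC) minimizes an unknown cost $J:\mathbb R^n\to\mathbb R$ from measurements of its value. The model-free gradient-based ESC (GESC) adds a small, fast dither to the input and demodulates the output. Letting the dither rate grow gives an average system. Letting the amplitude then vanish gives the model-based ESC, which is the gradient flow of $J$.

Krstić and Wang [1] proved local stability of extremum seeking, and Tan, Nešić, and Mareels [2] proved semiglobal practical stability. McNamee, Nili Ahmadabadi, and Krstić [3] reduced the analysis to the model-based system. Under standard averaging hypotheses, if that system is globally asymptotically stable (GAS), then the model-free system is semiglobally practically uniformly asymptotically stable (sGPUAS). For the GESC they need only $J\in\mathcal C^1$. They also exhibit a dither that destabilizes the average system at every amplitude, although the resulting excursions vanish with the amplitude.

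Two improvements of this theorem suggest themselves.

1. A strict local minimizer is always Lyapunov stable for the model-based GESC. Is it practically stable for the model-free GESC?
2. Conversely, suppose the model-free GESC is semiglobally practically asymptotically stable to some point, at whatever speed. Must that point minimize $J$?

Both seem plausible, since the cost never increases along the model-based system and the average vector field converges to the model-based one. Both are false for $\mathcal C^1$ costs. The smoothness needed to repair them grows with the number of inputs.

*Relation to prior work:* Whitney [4] constructed a $\mathcal C^1$ function that is not constant on an arc of critical points; see also Norton [5]. The Morse–Sard theorem, as sharpened by Bates [6], excludes this for $\mathcal C^{n-1,1}$ functions. It is known that regular values are barriers for perturbed gradient flows, and that arbitrary small perturbations can produce recurrence when these barriers are absent [7, 8]. Theorem 1 below adapts the barrier argument, and we claim no novelty for its mechanism.

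The closest algorithmic example we know is due to Ríos-Zertuche [9]. It consists of a Whitney-type Lipschitz function on the plane and one subgradient sequence, with specially chosen step sizes, whose values do not converge. Other failures of subgradient methods on nonsmooth costs appear in [10, 11].

These results do not decide the questions above, because the perturbation in ESC cannot be chosen freely. It is determined by the cost, through the same fixed signals at every amplitude. Williams [12] explains why the classical multivariable demodulator does not in general produce a gradient field, and constructs matched demodulators that do. With those demodulators, the average system cannot climb by a fixed amount on any of our costs (Remark 2).

*Main Contribution:* We find the exact smoothness threshold for the first question. For every $n\ge2$ and every sinusoidal dither with distinct rates, the answer is yes on $\mathcal C^{n-1,1}$ and no on $\mathcal C^q$ for each $q<n$ (Theorems 1 and 2). In the counterexample, trajectories climb almost the entire range of the cost at every small amplitude. For the second question, with the settling time allowed to depend on the amplitude, the answer is yes on $\mathcal C^{n-1,1}$. It is no on $\mathcal C^q$ for $q<n-2$ when $n\ge5$ and the rates are rationally independent (Theorem 3).

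*Notation:* $\|\cdot\|$ is the Euclidean norm, $\mathcal B_c(\theta)$ is the open ball of radius $c$ about $\theta$, and $\mathcal B_c=\mathcal B_c(0)$. For noninteger $q$, $\mathcal C^q$ consists of the functions whose derivatives of order $\lfloor q\rfloor$ are locally Hölder with exponent $q-\lfloor q\rfloor$. In $\mathcal C^{n-1,1}$, the derivatives of order $n-1$ are locally Lipschitz. Positive constants $c,C$ may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. We fix a smooth probability density $\varphi$ supported in the unit ball, and a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.

## 2. Extremum Seekers

### 2.1 Gradient-Based ESC

The following assumption is in force throughout.

**Assumption 1.** We have $n\ge2$, and the dither and demodulation signals are
$$s_i(\tau)=r_i\sin(\omega_i'\tau),\qquad m_i(\tau)=\frac{2}{r_i}\sin(\omega_i'\tau),$$
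where $r_i\ne0$, $\sum_i r_i^2=1$, and the rates $\omega_i'>0$ are distinct.

Write $\langle\cdot\rangle$ for the long-time mean in $\tau$. For $J\in\mathcal C^1$, the model-free GESC is
$$\frac{d}{dt}\hat\theta=-\frac{k}{a}\,m(\omega t)\,J\big(\hat\theta+as(\omega t)\big),\tag{1}$$
and its average system is
$$\frac{d}{dt}\theta=-k\,G_a[J](\theta),\qquad G_a[J](\theta)=\frac1a\big\langle m\,J(\theta+as)\big\rangle.\tag{2}$$
Both are locally Lipschitz in the state. The model-based GESC is $\dot\vartheta=-k\nabla J(\vartheta)$. Rescaling time, we take the fixed gain $k>0$ to be $1$.

We have $\|s\|\le1$, $\langle m\rangle=0$, and $\langle ms^\top\rangle=I$. Hence, for every vector $v$,
$$\|G_a[J](\theta)-v\|\le C\sup_{\|w\|\le a}\|\nabla J(\theta+w)-v\|.\tag{3}$$
Since $m$ and $s$ are odd in $\tau$, second-order Taylor terms have zero mean. Thus $G_a[J]=\nabla J$ for quadratic $J$. For $J\in\mathcal C^4$,
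$$G_a[J]=\nabla J+a^2B[J]+O(a^3),\qquad B[J]=\tfrac16\big\langle m\,D^3J[s,s,s]\big\rangle,\tag{4}$$
where the remainder is controlled by $D^4J$ on $\mathcal B_a(\theta)$.

### 2.2 The Smoothness Threshold

A statement about (1) holds *for small parameters* if there is $a^*>0$ such that, for each $a\in(0,a^*)$, it holds for all $\omega$ above some $\omega^*(a)$ and all initial times. Appendix A gives the stability definitions. They are those of [3], with one addition: *slowly sGPUAS* means sGPUAS with the settling time allowed to depend on $a$.

**Theorem 1.** *Let $J\in\mathcal C^{n-1,1}$.*

1. *Let $K$ be compact and $\varepsilon>0$. For small parameters, every solution of (1) that stays in $K$ on $[t_1,t_2]$ satisfies $J(\hat\theta(t_2))\le J(\hat\theta(t_1))+\varepsilon$.*
2. *Every strict local minimizer of $J$ is practically stable for (1).*
3. *If (1) is slowly sGPUAS to a point, that point is a global minimizer.*

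The next two theorems are the main results.

**Theorem 2.** *For every dither satisfying Assumption 1 and every $q\in[1,n)$, there is a cost $J:\mathbb R^n\to[0,1]$ of class $\mathcal C^q$ with the following properties.*

1. *$J$ takes the value $0$ at exactly one point $\theta^-$, and the value $1$ at exactly one point $\theta^+$.*
2. *For every $c>0$ there is $a^*>0$ such that, for each $a\in(0,a^*)$, there are a nonempty open set $U\subset\mathcal B_c(\theta^-)$ and numbers $T,\omega^*$ for which*
$$\hat\theta(t_0)\in U\implies\hat\theta(t)\in\mathcal B_c(\theta^+)\qquad\forall\,t\ge t_0+T,$$
*for all $\omega>\omega^*$ and all $t_0$.*

*In particular, $\theta^-$ is Lyapunov stable for the model-based GESC but is not practically stable for (1).*

**Theorem 3.** *Let $n\ge5$ and $2\le q<n-2$, and let the rates $\omega_i'$ be rationally independent. There are a radially unbounded cost $J\in\mathcal C^q$ and points $\theta^\pm$ such that*

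1. *$\theta^-$ is the unique global minimizer, and $J(\theta^-)=0$;*
2. *$\theta^+$ is not a local minimizer, and $J(\theta^+)=1$;*
3. *the model-free GESC (1) is slowly sGPUAS to $\theta^+$.*

**Remark 1.** Theorem 3 covers the rates $\omega_i'=2^{(i-1)/n}$ suggested in [3, 13]. Even a trajectory that starts exactly at the global minimizer settles near $\theta^+$. The settling time must diverge as $a\to0$, because $\theta^-$ is an equilibrium of the locally Lipschitz model-based system. Neither example contradicts [3], since neither model-based system is GAS.

**Remark 2.** The failure depends on the demodulator as well as the cost. With the matched demodulators of [12], the average system is the gradient flow of a smoothed cost $J_a$, and $J_a\to J$ uniformly on compact sets. Along that flow, $J$ can increase by only $o(1)$ on a compact set, for every $J\in\mathcal C^1$.

## 3. Motivating Example

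Let $n=2$, $r_1^2>r_2^2$, and $\omega_2'/\omega_1'\notin\{1,3,\frac13\}$. With $u=\theta_1+\theta_2$ and $v=\theta_1-\theta_2$, consider
$$J=\tfrac12u^2+\tfrac13u^3+\varepsilon v.$$
This cost has an asymmetric valley along $u=0$ whose floor rises with $v$. Expansion (4) is exact for cubics, and the average system is
$$\dot u=-2(u+u^2)-\tfrac34a^2,\qquad \dot v=\tfrac14a^2(r_1^2-r_2^2)-2\varepsilon.$$
For small $a$, trajectories near the valley settle at $u=O(a^2)$. If $0<8\varepsilon<a^2(r_1^2-r_2^2)$, they then move uphill forever.

For this fixed cost, the climbing stops once $a$ is small enough. To make it persist, we need ever gentler and longer valleys with the same total rise. A heuristic count shows when this is possible. A valley of width $h$ in a $\mathcal C^q$ cost can have depth $h^q$, so a dither of comparable size can overcome a slope of order $h^{q-1}$. A bounded region has room for such a valley of length $h^{1-n}$. The available rise is therefore $h^{q-n}$, which is unbounded as $h\to0$ exactly when $q<n$.

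## 4. Proof of Main Results

We first record how conclusions pass from (2) to (1). Section 4.1 proves Theorem 1. Section 4.2 builds the arc used in both examples, Section 4.3 proves Theorem 2, and Sections 4.4 and 4.5 prove Theorem 3.

**Lemma 1** (General averaging; [3, Lem 1], [14, Th 4.3.6]). *Fix $J\in\mathcal C^1$, numbers $a,T,\varepsilon>0$, and a compact set $K$. For all sufficiently large $\omega$, uniformly in $t_0$, the following holds. If a solution of (2) stays in $K$ on $[t_0,t_0+T]$, then the solution of (1) with the same initial condition exists on that interval and stays within $\varepsilon$ of it.*

**Lemma 2.** *Fix $J\in\mathcal C^1$, $a>0$, and compact sets $K_1\subset K_0$ and $K_2$. Suppose the time-$T$ map of (2) sends $K_0$ into the interior of $K_1$, and solutions of (2) from $K_1$ stay in $K_2$. Let $\varepsilon>0$. For all sufficiently large $\omega$, solutions of (1) from $K_0$ are within $\varepsilon$ of $K_2$ for all $t\ge t_0+T$. For solutions from $K_1$, this holds for all $t\ge t_0$.*

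*Proof.* The time-$T$ image of $K_0$ is compact. Decrease $\varepsilon$ below its distance to the complement of $K_1$. By Lemma 1 and induction, the solution of (1) lies in $K_1$ at the times $t_0+jT$, $j\ge1$. On each interval of length $T$ that it begins in $K_1$, it stays within $\varepsilon$ of a solution of (2) from $K_1$. ∎

### 4.1 Sufficiently Smooth Costs Cannot Be Climbed

By [6], the critical values of a $\mathcal C^{n-1,1}$ function on $\mathbb R^n$ have measure zero. Choose finitely many regular values $v$ such that the intervals $[v-\varepsilon/2,v]$ cover $J(K)$, and fix one of them. Let $K'$ be the closed unit neighborhood of $K$. For some $\delta\in(0,\varepsilon/2)$, we have $\|\nabla J\|\ge c$ on $K'\cap\{|J-v|\le\delta\}$.

By (3), for small $a$ the average system has bounded speed on this set and satisfies $\dot J\le-c^2/2$ there. Choose $T>0$ so short that its solutions from $K\cap\{J=v\}$ stay in the set for time $T$. By Lemma 1, for large $\omega$, a solution of (1) that is in $K\cap\{J=v\}$ at time $t'$ has $J<v+\delta$ on $[t',t'+T]$ and $J<v$ at $t'+T$.

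Consequently, no solution in $K$ passes from $\{J\le v\}$ to $\{J\ge v+\delta\}$. Otherwise, taking $t'$ to be its last intervening visit to $\{J=v\}$ gives a contradiction. This proves part 1.

For part 2, take a small closed ball on which the minimizer is unique. Apply part 1 with $\varepsilon$ less than half the gap between the minimum on the boundary and the value at the center. Solutions that start close enough to the center cannot reach the boundary.

For part 3, let $\theta^+$ be the point in question and let $\theta_0$ be arbitrary. Practical boundedness confines the solution from $\theta_0$ to a compact set independent of the small parameters. Part 1 and attractivity then give $J(\theta^+)\le J(\theta_0)$. This proves Theorem 1. ∎

### 4.2 A Whitney Arc Can Be Followed at Every Scale

Let $d>1$ be noninteger and let $\Gamma$ be closed. Call $F$ *$d$-flat on $\Gamma$* if $F$ is smooth off $\Gamma$ and
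$$|F(x)-F(x')|\le C\|x-x'\|^d\quad(x'\in\Gamma),\qquad\|D^iF(x)\|\le C_i\operatorname{dist}(x,\Gamma)^{d-i}\quad(i\ge1,\ x\notin\Gamma).$$

Such a function belongs to $\mathcal C^d$. The bounds show inductively that its derivatives of orders $1,\dots,\lfloor d\rfloor$ exist and vanish on $\Gamma$. For the Hölder estimate, integrate the bound on $D^{\lceil d\rceil}F$ if $\|x-x'\|\le\frac12\operatorname{dist}(x,\Gamma)$. Otherwise, use the bound on $D^{\lfloor d\rfloor}F$ at both points.

Part (b) of the next lemma is Whitney's phenomenon. The other parts give the control near the arc that the dynamics require.

**Lemma 3.** *Let $p\ge2$ and let $d\in(1,p)$ be noninteger. There is an arc $\Gamma\subset\mathbb R^p$, with endpoints $x^-$ and $x^+$, for which the following hold.*

*(a) There is a Lipschitz function $\rho\asymp\operatorname{dist}(\cdot,\Gamma)$. Off $\Gamma$ it is smooth, with $\|\nabla\rho\|\asymp1$ and $\|D^i\rho\|\le C_i\rho^{1-i}$.*

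*(b) There is $F:\mathbb R^p\to[0,1]$, $d$-flat on $\Gamma$, with $F(x^-)=0$, $F(x^+)=1$, and $0<F<1$ on the rest of $\Gamma$.*

*(c) For $\ell\in(0,1]$, the set $\{0.9\ell\le\rho\le1.1\ell\}$ contains a path whose endpoints tend to $x^-$ and $x^+$ as $\ell\to0$.*

*(d) There are a constant $A$, continuous functions $V_\ell\ge0$, and vector fields $Y_\ell$, for $\ell\in(0,1]$, such that*
$$\|Y_\ell\|\le C,\qquad\|Y_\ell(x)-Y_\ell(x')\|\le\frac C\ell\|x-x'\|,\qquad\|Y_\ell-Y_{\ell'}\|\le C\Big|\ln\frac\ell{\ell'}\Big|,\tag{5}$$
$$\nabla\rho\cdot Y_\ell\le-1\ \text{ if }\rho\ge2A\ell,\qquad\nabla V_\ell\cdot Y_\ell\le-\|\nabla V_\ell\|<0\ \text{ if }V_\ell\ge2\ell.\tag{6}$$
*Each $V_\ell$ is smooth where positive. As $\ell\to0$, $V_\ell$ converges uniformly to a continuous, radially unbounded function that vanishes only at $x^+$.*

*Proof.* **Step 1: straightening a Cantor set.** We use a self-similar construction familiar from quasiconformal mapping theory [15]. Since $d<p$, for large $\lambda$ there are $N\ge\lambda^d$ maps $S_l(x)=c_l+x/\lambda$ such that the balls $S_l(\bar{\mathcal B}_1)$ are disjoint and lie in $\mathcal B_{1/2}$. Put $\mu=4N>\lambda$. Choose $N$ maps $S_l'(z)=c_l'+z/\mu$ with the same property and with centers on the first axis.

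The first family of balls can be moved smoothly to the second through disjoint round balls in $\mathcal B_{1/2}$. To do so, shrink them, move their centers without collisions (possible since $p\ge2$), and expand them. Extend the velocity of this motion by cutoffs. Its flow is a smooth family of diffeomorphisms $\psi_u$, $u\in[0,1]$, equal to the identity outside $\mathcal B_{3/4}$, with $\psi_0=\mathrm{id}$ and $\psi_1=S_l'S_l^{-1}$ near $S_l(\bar{\mathcal B}_1)$.

Define diffeomorphisms $\Psi_u$, $u\ge0$, by $\Psi_u=\psi_u$ for $u\le1$ and
$$\Psi_{u+1}=S_l'\Psi_uS_l^{-1}\ \text{ on }S_l(\bar{\mathcal B}_1),\qquad\Psi_{u+1}=\psi_1\ \text{ elsewhere}.$$
A *ball of generation $j$* is the image of $\bar{\mathcal B}_1$ under a composition $S_{\mathbf l}$ of $j$ of the maps $S_l$, and likewise for the primed maps. After parameter $u$, the maps change by at most $2\mu^{-\lfloor u\rfloor}$ and their inverses by at most $2\lambda^{-\lfloor u\rfloor}$. Thus $\Psi_u$ converges uniformly to a homeomorphism $\Psi$. It maps the Cantor set $E$ of the $S_l$ onto the Cantor set $E'$ of the $S_l'$, which lies on the axis. Let $[z^-,z^+]$ be the convex hull of $E'$, and put
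$$\Gamma=\Psi^{-1}([z^-,z^+]),\qquad x^\pm=\Psi^{-1}(z^\pm).$$

Let $j(x)$ be the largest generation of a ball containing $x$, with $j(x)=0$ outside $\bar{\mathcal B}_1$ and $j(x)=\infty$ on $E$. Put $j=\min(j(x),\lfloor u\rfloor)$. Near $x$ we have $\Psi_u=S'_{\mathbf l}\,\psi_{\min(u-j,1)}\,S_{\mathbf l}^{-1}$ for a word $\mathbf l$ of length $j$. With $\Lambda=\mu/\lambda>1$, this gives
$$\|D\Psi_u\,v\|\asymp\Lambda^{-j}\|v\|,\quad\|D^2\Psi_u\|\le C\lambda^j\Lambda^{-j},\quad\|\partial_uD\Psi_u\|\le C\Lambda^{-j},\quad\|\partial_u\Psi_u\|\le C\mu^{-u}.\tag{7}$$
The $u$-derivatives are one-sided at integers. The first two bounds also hold for $\Psi$ off $E$, with $j=j(x)$.

**Step 2: the function $\rho$.** Set
$$e(z)=\operatorname{dist}(z,[z^-,z^+]),\qquad\delta(z)=\min\{1,\operatorname{dist}(z,E')\},\qquad\gamma=\frac{\ln\lambda}{\ln\mu}\in(0,1).$$
The set $E'$ meets each primed ball only in its concentric half. Hence $\delta(\Psi x)\asymp\mu^{-j(x)}$, and so $\delta(\Psi x)^{\gamma-1}\asymp\Lambda^{j(x)}$.

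Wherever $\delta$ is not locally constant, $e\le\delta$. Therefore $e\delta^{\gamma-1}$ has local Lipschitz constant at most $2\delta^{\gamma-1}$ off the segment. It increases at rate at least $\gamma\delta^{\gamma-1}$ along the rays with direction $\nabla e$. Near the segment it is at most $e^\gamma$, so it extends continuously by zero.

Put $\rho_0=(e\delta^{\gamma-1})\circ\Psi$. Off $\Gamma$, let $Z$ be the unit vector field in the direction $(D\Psi)^{-1}(\nabla e\circ\Psi)$. By (7), $\rho_0$ is Lipschitz and increases at rate at least $c$ along $Z$. The backward integral curves of $Z$ end on $\Gamma$, so $\rho_0\asymp\operatorname{dist}(\cdot,\Gamma)$.

The local Lipschitz constant of $Z$ is at most $C/\rho_0$. Indeed, $\nabla e\circ\Psi$ contributes $C\Lambda^{-j}/e\le C/\rho_0$. The matrix $\Lambda^jD\Psi$ contributes nothing outside $\mathcal B_1$. Inside, it contributes $C\lambda^j$, and there $\rho_0\le C\operatorname{dist}(\cdot,E)\le C\lambda^{-j}$.

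Let $\Delta$ be a regularized distance to $\Gamma$ [16, Ch VI, Th 2]. It is smooth off $\Gamma$, with $\Delta\asymp\operatorname{dist}(\cdot,\Gamma)$ and $\|D^i\Delta\|\le C_i\Delta^{1-i}$. For a small fixed $\epsilon>0$, define
$$\mathcal Rf(x)=\int f\big(x+\epsilon\Delta(x)w\big)\varphi(w)\,dw,\qquad x\notin\Gamma.$$
Changing variables and differentiating the kernel gives
$$\|D^i\mathcal Rf(x)\|\le C_i\,\Delta(x)^{-i}\operatorname*{osc}_{\bar{\mathcal B}_{\epsilon\Delta(x)}(x)}f,\qquad i\ge1.\tag{8}$$
Put $\rho=\mathcal R\rho_0$ off $\Gamma$ and $\rho=0$ on $\Gamma$. Then $|\rho-\rho_0|\le C\epsilon\rho_0$. Differentiating under the integral and using the Lipschitz bound on $Z$ gives $Z\cdot\nabla\rho\ge c-C\epsilon$. For small $\epsilon$, therefore,
$$|\rho-\rho_0|\le0.1\rho_0,\qquad Z\cdot\nabla\rho\ge c/2.\tag{9}$$
Together with (8), this proves (a).

For (c), fix a unit vector $w$ perpendicular to the axis. For each $z\in[z^-,z^+]$, the ray $z+\mathbb R_+w$ contains exactly one point where $e\delta^{\gamma-1}=\ell$. This point depends continuously on $z$ and lies within $\ell$ of $z$. The preimages of these points under $\Psi$ form the required path.

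**Step 3: the function $F$.** Consider the probability measure on $E'$ that gives mass $N^{-j}$ to each ball of generation $j$. Let $f_0$ be its distribution function along the axis, and put $f=f_0\circ\Psi$ on $\Gamma$. Then $f$ has the values required in (b). We claim that
$$|f(x)-f(x')|\le C\|x-x'\|^d,\qquad x,x'\in\Gamma.\tag{10}$$

Suppose $f(x)\ne f(x')$, and let $j$ be the largest generation of a ball containing both points. Then $|f(x)-f(x')|\le N^{-j}\le\lambda^{-jd}$. The segment $[\Psi x,\Psi x']$ contains a point of $E'$. That point lies in the concentric half of a generation-$(j+1)$ ball which omits one of the two endpoints. Hence $\|\Psi x-\Psi x'\|\ge\frac12\mu^{-j-1}$. On the common ball we have $\Psi=S'_{\mathbf l}\Psi S_{\mathbf l}^{-1}$, so uniform continuity of $\Psi$ gives $\|x-x'\|\ge c\lambda^{-j}$. This proves (10).

Extend $f$ to $\mathbb R^p$ by its value at a measurably chosen nearest point of $\Gamma$. Put $F=\mathcal Rf$ off $\Gamma$ and $F=f$ on $\Gamma$. Then (8) and (10) give (b).

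**Step 4: the fields $Y_\ell$.** Write $\ell=\lambda^{-u}$, and set
$$V_\ell=\|\Psi_u-z^+\|,\qquad Y_\ell=-\chi\Big(\frac{V_\ell}\ell\Big)\frac{\nabla V_\ell}{\|\nabla V_\ell\|}-A_0\,\chi\Big(\frac\rho{A\ell}\Big)Z.$$
The functions $V_\ell$ converge uniformly to $\|\Psi-z^+\|$. By (9), the first inequality in (6) holds for large $A_0$.

Choose $A$ so that $\rho<A\ell$ on all balls of generation $\lfloor u\rfloor$. Outside these balls $\Psi_u=\Psi$. There $Z\cdot\nabla V_\ell$ is a positive multiple of $\nabla e(z)\cdot(z-z^+)$, where $z=\Psi x$. This is nonnegative because the segment is convex and contains $z^+$. The second inequality in (6) follows.

Finally, $\nabla V_\ell/\|\nabla V_\ell\|$ is the normalization of $(\Lambda^jD\Psi_u)^\top(\Psi_u-z^+)/V_\ell$, a vector of length comparable to $1$. Where $V_\ell\ge\ell$, (7) bounds its $x$-derivative by $C(\lambda^j+1/\ell)\le C/\ell$, and its $u$-derivative by $C(1+\mu^{-u}/\ell)\le C$. Both cutoffs obey the same bounds, as does $Z$ where $\rho\ge A\ell$. This proves (5). ∎

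### 4.3 The Unique Global Minimizer Need Not Be Practically Stable

We place a long valley beside $\Gamma$ at each dyadic distance. Each valley serves one octave of dither amplitudes.

#### 4.3.1 Every Sinusoidal Dither Drifts Along Some Valleys

**Lemma 4.** *There are an orthonormal basis $\eta_1,\dots,\eta_n$ and cubic forms $g_i$ such that $\eta_i\cdot\nabla g_i\equiv0$ and $\eta_i\cdot B[g_i]=-1$.*

*Proof.* Let $\Sigma=\langle ss^\top\rangle$, so that $m=\Sigma^{-1}s$. For $g_\xi(\theta)=(\xi\cdot\theta)^3$,
$$B[g_\xi]=\tfrac14\Sigma^{-1}\nabla_\xi\big\langle(\xi\cdot s)^4\big\rangle.$$
If this vector were parallel to $\xi$ for every $\xi$, the fourth moment would be constant on the connected ellipsoid $\langle(\xi\cdot s)^2\rangle=1$. However, $\sqrt2\sin(\omega_1'\tau)$ has fourth moment $3/2$, while the fourth moments of $\sin(\omega_1'\tau)\pm\sin(\omega_2'\tau)$ average to $9/4$. All three signals have second moment $1$.

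Hence $\eta\cdot B[g_\xi]\ne0$ for some $\xi$ and some unit vector $\eta\perp\xi$. The polynomial $\eta\mapsto\eta\cdot B[g_{\xi-(\xi\cdot\eta)\eta}]$ is therefore nonzero almost everywhere on the unit sphere. Almost every orthonormal basis avoids its zeros. Scale the corresponding cubic forms. ∎

**Lemma 5.** *There are constants $\alpha>0$ and $C_i$, depending only on the dither, with the following property. Take a self-avoiding nearest-neighbor path with $L\ge2$ edges in the lattice $\sum_i\mathbb Z\eta_i$, and let $\mathcal T$ be its unit neighborhood. There are a smooth function $Q$ supported in $\mathcal T$, with $\|D^iQ\|\le C_i$ for all $i\ge0$, and compact sets $K_1\subset K_0\subset\mathcal T$ such that:*

1. *$K_0$ has interior points within distance $1$ of the first vertex, and $K_1$ lies within distance $2$ of the last vertex.*
2. *Let $a\in[\alpha/2,\alpha]$, and let $W\in\mathcal C^1$ satisfy $\|\nabla W\|\le\alpha^3$ on $\mathcal T$. Then both sets are forward invariant for the average system of $Q+W$, and some time-$T$ map sends $K_0$ into the interior of $K_1$.*

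*Proof.* Round each corner with a copy of one smooth arc lying within $1/10$ of the vertex. This gives an embedded unit-speed curve $\zeta(\sigma)$. Nonadjacent edges are at least a unit apart, and there are finitely many local shapes. Thus
$$\theta=\zeta(\sigma)+w,\qquad w\perp\zeta'(\sigma),\quad\|w\|<\epsilon_0,$$
defines tubular coordinates, with $\epsilon_0<1/10$ and all derivative bounds independent of the path. In these coordinates,
$$\nabla\tfrac12\|w\|^2=w,\qquad\nabla\sigma=\frac{\zeta'}{1-w\cdot\zeta''}.$$
Choose a path-independent constant $\beta$ with $\|B[\frac12\|w\|^2]\|\le\beta-2$ on the tube.

Let $\sigma_l$ be the parameter of the midpoint of the $l$th edge. Let $b(\sigma)$ be a sum of multiples of one fixed nonnegative bump, translated to the intervals $|\sigma-\sigma_l|\le1/5$. For $l<L$, give the $l$th bump the integral $\sigma_{l+1}-\sigma_l$. Choose the last multiple so that $b(\sigma_L)=-2$. Then $\int_0^\sigma(b-1)$ is bounded independently of the path.

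On an edge with direction $\pm\eta_i$, put $g=\pm g_i$. Define
$$Q=\tfrac12\|w\|^2+8\beta\,b(\sigma)g(w)+\alpha^2\beta\int_0^\sigma(b-1)$$
for $\|w\|\le\epsilon_0/2$ and $\sigma_1-\frac14\le\sigma\le\sigma_L+\frac14$, and cut it off smoothly inside the tube. The cubic term drives the state along the straight parts, and the last term provides a downhill slope through the corners. Set
$$K_0=\{\|w\|\le\alpha^{3/2},\ \sigma_1\le\sigma\le\sigma_L\},\qquad K_1=K_0\cap\{\sigma\ge\sigma_{L-1}\}.$$

On $K_0$ we have $\nabla(bg)=O(\|w\|^2)=O(\alpha^3)$. Since $b$ is supported on straight parts, also $B[bg]=bB[g]+O(\|w\|)$. By (3) and (4),
$$G_a[Q+W]=w+\alpha^2\beta(b-1)\zeta'+a^2B[\tfrac12\|w\|^2]+8a^2\beta\,bB[g]+O(\alpha^3),$$
uniformly in the path. For small $\alpha$, the average system therefore satisfies
$$\frac{d}{dt}\tfrac12\|w\|^2\le-\|w\|^2+C\alpha^2\|w\|,\qquad\big|\dot\sigma-\alpha^2\beta-(8a^2-\alpha^2)\beta b\big|\le(\beta-1)\alpha^2.$$

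The first bound is negative at $\|w\|=\alpha^{3/2}$. Since $8a^2-\alpha^2\ge\alpha^2$, the second gives $\dot\sigma\ge\alpha^2$ wherever $b\ge0$, and $\dot\sigma\le-\alpha^2$ at $\sigma_L$. The vector field thus points strictly inward on the boundaries of both sets, and $T=1+\sigma_L/\alpha^2$ works. ∎

#### 4.3.2 The Valleys Fit into One Cost

Increase $q$ so that it is a noninteger in $(1,n)$. Choose a noninteger $d\in(q,n)$, and apply Lemma 3 with $p=n$. Put $\theta^\pm=x^\pm$ and
$$W=\frac{F+\rho^d/2}{1+\rho^d}.$$
Both $F$ and $\rho^d$ are $d$-flat on $\Gamma$, so $W\in\mathcal C^d$ and $\|\nabla W\|\le C\rho^{d-1}$. Moreover, $0<W<1$ except at $\theta^\pm$, and $W\to\frac12$ at infinity. Hence $W(\theta)\to0$ forces $\theta\to\theta^-$, and $W(\theta)\to1$ forces $\theta\to\theta^+$.

Let $\ell_j=2^{-j}$ and $h_j=c_0\ell_j$, and take the path of Lemma 3(c) for $\ell_j$. Choose $\epsilon_j\to0$ larger than each of the following: $\ell_j$, the value of $W$ at the initial point, and the value of $1-W$ at the final point. For large $j$, there is a subpath on which $W$ runs from $\epsilon_j$ to $1-\epsilon_j$ and stays between these values.

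The closed cubes of the lattice $h_j\sum_i\mathbb Z\eta_i$ that meet this subpath have a connected union. Their edges therefore contain a self-avoiding path whose ends are within $\sqrt n\,h_j$ of the ends of the subpath. Its first vertex tends to $\theta^-$ and its last to $\theta^+$. If $c_0$ is small, its $h_j$-neighborhood $\mathcal T_j$ lies in $\{0.8\ell_j<\rho<1.2\ell_j\}$. In particular, the sets $\mathcal T_j$ are disjoint.

Apply Lemma 5 to the rescaled path to obtain $Q_j$, and define
$$J(\theta)=W(\theta)+\sum_{j\ge j_0}h_j^q\,Q_j(\theta/h_j).$$
The sum is $q$-flat on $\Gamma$, so $J\in\mathcal C^q$. On $\mathcal T_j$,
$$\epsilon_j-C\ell_j^q\le J\le1-\epsilon_j+C\ell_j^q.$$
Since $\epsilon_j>\ell_j$ and $q>1$, part 1 of Theorem 2 holds for large $j_0$.

Every sufficiently small $a$ lies in an interval $[\alpha h_j/2,\alpha h_j]$, with $j\to\infty$ as $a\to0$. For $\tilde J(z)=h_j^{-q}J(h_jz)$, we have
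$$G_a[J](h_jz)=h_j^{q-1}G_{a/h_j}[\tilde J](z).$$
On $\mathcal T_j/h_j$, the gradient of $\tilde J-Q_j$ is at most $Ch_j^{d-q}$, which is below $\alpha^3$ for large $j$. Up to a time rescaling, Lemma 5 therefore applies to (2) with the sets $h_jK_0$ and $h_jK_1$.

For small $a$, the set $U=\mathcal B_c(\theta^-)\cap\operatorname{int}(h_jK_0)$ is nonempty, and $h_jK_1\subset\mathcal B_{c/2}(\theta^+)$. Lemma 2 now proves part 2 of Theorem 2. ∎

### 4.4 One Cost Prescribes the Drift at All Small Amplitudes

Theorem 3 requires control of every trajectory. We confine the state near a subspace of codimension two. The values of the cost at distance comparable to $a$ from this subspace then prescribe the drift at amplitude $a$.

Assume the hypotheses of Theorem 3. For $l=1,\dots,n$, let $\xi_l\in\mathbb R^n$ have $i$th entry $l+\frac12-i$. These vectors span a plane. Use orthonormal coordinates $\theta=(x,y)\in\mathbb R^{n-2}\times\mathbb R^2$, where $y$ is the component in that plane. Each $\xi_l\cdot\theta$ then depends only on $y$. Write $t_+=\max(t,0)$.

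For $\operatorname{Re}z>0$, let $M(z)$ be the analytic $n\times n$ matrix whose $l$th column is $\langle m\,(\xi_l\cdot s)_+^z\rangle$. By rational independence and the Kronecker–Weyl theorem, the long-time distribution of $s$ has full support in the box $\prod_i[-|r_i|,|r_i|]$. On this box, $\xi_l\cdot s$ has a unique maximizer $v_l$, the vertex whose positive coordinates are exactly the first $l$. Hence, as $z\to+\infty$ through real values,
$$\frac{\langle m\,(\xi_l\cdot s)_+^z\rangle}{\langle(\xi_l\cdot s)_+^z\rangle}\to\Sigma^{-1}v_l.$$
The vertices $v_1,\dots,v_n$ are linearly independent. Thus $\det M$ is not identically zero and has at most countably many zeros. Increasing $q$ if necessary, we may assume
$$q\in(2,n-2)\setminus\mathbb Z,\qquad\det M(q+\mathrm it)\ne0\quad\forall\,t\in\mathbb R.\tag{11}$$

**Lemma 6.** *Assume (11), and let $\kappa\in(0,1)$. Let $X_a:\mathbb R^{n-2}\to\mathbb R^n$, $a\in(0,1]$, satisfy*
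$$\|X_a\|\le C,\qquad\|X_a(x)-X_a(x')\|\le Ca^{-\kappa}\|x-x'\|,\qquad\|X_a-X_{a'}\|\le C|\ln(a/a')|.$$
*For every $\varepsilon>0$ there is $P\in\mathcal C^q$, with $P(x,0)=0$, such that*
$$\|\nabla P\|\le\varepsilon\|y\|,\qquad\|G_a[P]\|\le\varepsilon\|y\|+C_\varepsilon a^{q-1},\tag{12}$$
*and, for all sufficiently small $a$, all $x$, and all $\|y\|\le a^{q/2}$,*
$$\|G_a[P](x,y)+a^{q-1}X_a(x)\|\le\varepsilon a^{q-1}.\tag{13}$$

*Proof.* For bounded continuous $H:\mathbb R\to\mathbb R^n$, define
$$(\mathcal MH)(\sigma)=\sum_l\big\langle m\,(\xi_l\cdot s)_+^q\,H_l\big(\sigma+\ln(\xi_l\cdot s)\big)\big\rangle,$$
where the integrand is zero if $\xi_l\cdot s\le0$. This operator is convolution with a finite matrix-valued measure, and its Fourier multiplier is $M(q+\mathrm it)$.

We invert it approximately by the division used in Wiener's Tauberian theorem. Let $\phi$ be a real Schwartz function with integral $1$ and compactly supported Fourier transform. Dilation makes $\int|\sigma\phi(\sigma)|\,d\sigma$ as small as desired. By (11), $M(q+\mathrm it)^{-1}\hat\phi(t)$ is smooth and compactly supported. It is the Fourier transform of a real Schwartz matrix function $\mathcal K_0$, and $\mathcal M(\mathcal K_0*H)=\phi*H$.

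Approximate $\mathcal K_0$ in $L^1$ by a smooth, compactly supported $\mathcal K$. For any given $C_1$, these choices can be made so that
$$\|\mathcal M(\mathcal K*H)-H\|_\infty\le\varepsilon/2\tag{14}$$
whenever $H$ is bounded by $C_1$ and is $C_1$-Lipschitz.

For $\sigma_0\le0$, to be chosen later, put
$$\tilde X(\sigma,x)=\chi(\sigma_0-\sigma)\int X_{e^\sigma}(x+e^\sigma w)\varphi(w)\,dw,$$
with $\tilde X=0$ for $\sigma\ge0$. This function is bounded and Lipschitz in $\sigma$, uniformly in $x$ and $\sigma_0$, which fixes $C_1$. It also satisfies
$$\|D_x^i\tilde X\|\le C_ie^{-i\sigma},\qquad\|D_x\tilde X\|\le Ce^{-\kappa\sigma}.\tag{15}$$
Since $\kappa<1$, we have $\tilde X(\ln a,x)-X_a(x)\to0$ uniformly as $a\to0$.

Let $H(\cdot,x)=\mathcal K*\tilde X(\cdot,x)$. This function and all its $\sigma$-derivatives are bounded and obey bounds of the form (15). Define
$$P(\theta)=-\sum_l(\xi_l\cdot\theta)_+^q\,H_l\big(\ln(\xi_l\cdot\theta),x\big).$$
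The $l$th term is $q$-flat on the half-space $\{\xi_l\cdot\theta\le0\}$, so $P\in\mathcal C^q$. That term vanishes when $\xi_l\cdot\theta>Ce^{\sigma_0}$. With constants independent of $\sigma_0$,
$$\|\nabla P\|\le C\min(\|y\|,e^{\sigma_0})^{q-1},\qquad\|\nabla_xP\|\le C\|y\|^{q-\kappa}.\tag{16}$$
Since $q>2$, taking $\sigma_0$ sufficiently negative makes $\|\nabla P\|/\|y\|$ uniformly as small as desired. Applying (3) with $v=0$, separately for $\|y\|\ge a$ and $\|y\|<a$, gives (12).

Write $s=(s_x,s_y)$. By construction,
$$\frac1a\big\langle m\,P(x,as_y)\big\rangle=-a^{q-1}\big(\mathcal MH(\cdot,x)\big)(\ln a).$$
For $\|y\|\le a^{q/2}$, (16) gives
$$|P(x+as_x,y+as_y)-P(x,as_y)|\le Ca^{q/2}a^{q-1}+Ca^{1+q-\kappa}=o(a^q),$$
uniformly in $x$. Together with (14), this proves (13). ∎

### 4.5 The Model-Free ESC Is Slowly sGPUAS to a Nonminimizer

Choose a noninteger $d\in(q,n-2)$, and apply Lemma 3 with $p=n-2$. Fix $\kappa$ with $\frac{q-1}{d-1}<\kappa<1$, and put $\ell=a^\kappa$. Then
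$$a=o(\ell),\qquad\ell^{d-1}=o(a^{q-1}).\tag{17}$$
Let $W=F+A_1\rho^d$. For large $A_1$, Lemma 3(a,b) gives
$$\nabla\rho\cdot\nabla W\ge\rho^{d-1}\ \text{ off }\Gamma,\qquad\|\nabla W\|\le C\rho^{d-1},\qquad\|D^2W\|\le C\rho^{d-2}.\tag{18}$$

Let $C_\rho$ be the Lipschitz constant of $\rho$, and put $\varepsilon=1/(8+8C_\rho)$. By (5), Lemma 6 applies to $X_a=(Y_\ell,0)$. With the resulting $P$, define
$$J(x,y)=W(x)+\tfrac12\|y\|^2+P(x,y),\qquad\theta^\pm=(x^\pm,0).$$
By (12), $J\ge W+\frac14\|y\|^2$. Thus $J$ is radially unbounded and vanishes only at $\theta^-$. Also $J(\theta^+)=1$, while $J<1$ on the rest of $\Gamma\times\{0\}$. This proves parts 1 and 2 of Theorem 3.

#### 4.5.1 The Average System Is Attracted to a Shrinking Neighborhood of $\theta^+$

The average system is
$$(\dot x,\dot y)=-(\nabla W(x),y)-R-G_a[P],\qquad R=G_a[W]-(\nabla W,0).$$
By (3), (17), and (18), uniformly on $\mathbb R^n$ as $a\to0$,
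$$\|R\|\le Ca(\rho+a)^{d-2}\le C\frac a\ell(\rho+\ell)^{d-1}\le o(1)\,(\rho^{d-1}+a^{q-1}).\tag{19}$$

Put $h=A_2a^{(q-1)/(d-1)}$, where $A_2$ is a large constant. Define $L_1=\rho+\|y\|$, $L_2=\|y\|$, and $L_3=\rho$. Let $\Omega_0=\mathbb R^n$ and
$$\begin{aligned}\Omega_1&=\{L_1\le h\},&\Omega_2&=\Omega_1\cap\{L_2\le a^{q/2}\},\\\Omega_3&=\Omega_2\cap\{L_3\le2A\ell\},&\Omega_4&=\Omega_3\cap\{V_\ell\le2\ell\}.\end{aligned}$$
We claim that, for all small $a$, the upper right derivatives along (2) satisfy
$$D^+L_i\le-c\,(\|\dot x\|+a^{q-1})\quad\text{on }\Omega_{i-1}\setminus\Omega_i,\qquad i=1,2,3,\tag{20}$$
with $c$ independent of $a$.

*Case $i=1$.* Let $\Phi=\rho^{d-1}+\|y\|$. By (12) and (19), $\|R+G_a[P]\|\le\varepsilon\Phi+Ca^{q-1}$. With (18), this gives
$$D^+L_1\le-\tfrac12\Phi+Ca^{q-1},\qquad\|\dot x\|\le C(\Phi+a^{q-1}).$$
These bounds remain valid where $\rho=0$ or $y=0$. Outside $\Omega_1$, we have $\Phi\ge(h/2)^{d-1}=(A_2/2)^{d-1}a^{q-1}$. A large $A_2$ gives (20).

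*Case $i=2$.* On $\Omega_1$, $\rho^{d-1}\le Ca^{q-1}$. Hence $D^+\|y\|\le-\frac12\|y\|+Ca^{q-1}$ and $\|\dot x\|\le C(\|y\|+a^{q-1})$. Since $a^{q-1}=o(a^{q/2})$, (20) follows.

*Case $i=3$.* On $\Omega_2$, (13) and (19) give
$$\dot x=-\nabla W+a^{q-1}(Y_\ell+\mathcal E),\qquad\|\mathcal E\|\le2\varepsilon.\tag{21}$$
Thus $\|\dot x\|\le Ca^{q-1}$. By (6) and (18), $\dot\rho\le-\frac12a^{q-1}$ when $\rho\ge2A\ell$. This proves the claim.

On $\Omega_3$, we have $\|\nabla W\|\le C\ell^{d-1}=o(a^{q-1})$. Therefore (6) and (21) give
$$\dot V_\ell\le-\tfrac12a^{q-1}\|\nabla V_\ell\|\quad\text{on }\Omega_3\cap\{V_\ell\ge2\ell\}.\tag{22}$$
For fixed $a$, the right side is bounded away from zero on this compact set.

By (20) and (22), each $\Omega_i$ is forward invariant. Three properties follow for all small $a$.

- **Boundedness.** Along every solution, $L_1\le\max(L_1(0),h)$.
- **Attractivity.** Solutions from any bounded set enter $\Omega_4$ within a common time, which may depend on $a$. By Lemma 3(d), $\Omega_4$ shrinks to $\theta^+$ as $a\to0$.
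- **Stability.** Let $\nu=\|\theta(0)-\theta^+\|$. Then $L_1\le C\nu+h$ for all time. By (20), $x$ travels a distance at most $C(\nu+h)$ before the solution enters $\Omega_3$. Afterward, by (22), $V_\ell$ never exceeds the larger of its entry value and $2\ell$. The uniform convergence in Lemma 3(d) then gives, for each $c_2>0$, a radius $c_3>0$ such that solutions from $\bar{\mathcal B}_{c_3}(\theta^+)$ stay in $\bar{\mathcal B}_{c_2/2}(\theta^+)$ for all small $a$.

#### 4.5.2 The Model-Free ESC Inherits These Properties

Given $c_1,c_2>0$, take $c_3$ as above and set
$$K_0=\bar{\mathcal B}_{\max(c_1,c_3)}(\theta^+),\qquad K_1=\bar{\mathcal B}_{c_3}(\theta^+),\qquad K_2=\bar{\mathcal B}_{c_2/2}(\theta^+).$$
For small $a$, the set $\Omega_4$ lies in the interior of $K_1$. Lemma 2 therefore applies for some $T=T(c_1,c_2,a)$, with tolerance $c_2/4$. Its conclusion for $K_0$ is slow attractivity, and its conclusion for $K_1$ is practical stability.

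For practical boundedness, take $c_2=1$. On $[t_0,t_0+T]$, Lemma 1 keeps the solution within distance $1$ of an average solution, whose bound is independent of $a$. After $t_0+T$, it stays in $\mathcal B_1(\theta^+)$. This completes the proof of Theorem 3. ∎

## 5. Conclusions

Global asymptotic stability of the model-based GESC passes to the model-free GESC, in the practical sense, with one derivative of the cost. Lyapunov stability of a strict minimizer requires much more. For the classical sinusoidal scheme with $n\ge2$ inputs, it transfers for all $\mathcal C^{n-1,1}$ costs and can fail in every class $\mathcal C^q$ with $q<n$.

For $n\ge5$, $q<n-2$, and rationally independent rates, the model-free scheme can also be slowly sGPUAS to a nonminimizer. We have not determined whether this semiglobal failure occurs for $n-2\le q<n$, for $n\le4$, or for periodic dithers.

## Appendix A. Practical Stability Definitions

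Fix a point $\theta^\circ$ and consider the implication
$$\|\hat\theta(t_0)-\theta^\circ\|<c_1\implies\|\hat\theta(t)-\theta^\circ\|<c_2\qquad\forall\,t\ge t_0+T.\tag{23}$$

**Definition 1.** The point $\theta^\circ$ is *practically stable* if, for every $c_2>0$, there is $c_1>0$ such that (23) holds with $T=0$ for small parameters.

**Definition 2.** The system is *practically bounded* if, for every $c_1>0$, there is $c_2>0$ such that (23) holds with $T=0$ for small parameters.

**Definition 3.** The point $\theta^\circ$ is *semiglobally practically uniformly attractive* if, for all $c_1,c_2>0$, (23) holds for small parameters with some $T=T(c_1,c_2)$. It is *slowly attractive* if the same holds with $T=T(c_1,c_2,a)$.

**Definition 4.** The system is *sGPUAS* to $\theta^\circ$ if Definitions 1 and 2 and the first part of Definition 3 hold. It is *slowly sGPUAS* if slow attractivity is required instead. Convergence times that depend on the small parameters are also permitted in [2].

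## References

[1] M. Krstić, H.-H. Wang, Stability of extremum seeking feedback for general nonlinear dynamic systems, *Automatica* 36 (2000) 595–601.

[2] Y. Tan, D. Nešić, I. Mareels, On non-local stability properties of extremum seeking control, *Automatica* 42 (2006) 889–903.

[3] P. McNamee, Z. Nili Ahmadabadi, M. Krstić, Extremum seeking (ES) is practically stable whenever model-based ES is stable, arXiv:2507.15713.

[4] H. Whitney, A function not constant on a connected set of critical points, *Duke Math. J.* 1 (1935) 514–517.

[5] A. Norton, Functions not constant on fractal quasi-arcs of critical points, *Proc. Amer. Math. Soc.* 106 (1989) 397–405.

[6] S. M. Bates, Toward a precise smoothness hypothesis in Sard's theorem, *Proc. Amer. Math. Soc.* 117 (1993) 279–283.

[7] M. Hurley, Chain recurrence, semiflows, and gradients, *J. Dynam. Differential Equations* 7 (1995) 437–456.

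[8] M. Benaïm, Dynamics of stochastic approximation algorithms, in: *Séminaire de Probabilités XXXIII*, Lecture Notes in Math. 1709, Springer, 1999, 1–68.

[9] R. Ríos-Zertuche, Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions, arXiv:2007.11699.

[10] A. Daniilidis, D. Drusvyatskiy, Pathological subgradient dynamics, arXiv:1910.13604.

[11] J. Li, Nonminimizing attraction of stochastic subgradient methods on semialgebraic functions, arXiv:2610.11298.

[12] A. Williams, Multivariable extremum seeking for locally Lipschitz objectives, arXiv:2609.04401.

[13] D. James-Kavanaugh, P. McNamee, Q. Wang, Z. Nili Ahmadabadi, Servos for local map exploration onboard nonholonomic vehicles for extremum seeking, arXiv:2509.16365.

[14] J. A. Sanders, F. Verhulst, J. Murdock, *Averaging Methods in Nonlinear Dynamical Systems*, 2nd ed., Springer, 2007.

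[15] F. W. Gehring, J. Väisälä, Hausdorff dimension and quasiconformal mappings, *J. London Math. Soc.* (2) 6 (1973) 504–512.

[16] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.
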